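\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{A Short Proof of the Efficiency of Simulation-Based\\ Minimum Distance Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nickl and P\"{o}tscher (2010) proved that indirect inference estimators built from spline projection density estimators are asymptotically normal and attain the Cram\'{e}r-Rao bound. We prove all parts of their theorem, under weaker assumptions, by one short argument. The simulated objective function is never differentiated, and the empirical process theory is replaced by the bounded differences inequality and a union bound.
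\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be drawn independently from a member $p_{\theta_0}$ of a parametric family of densities $\{p_\theta:\theta\in\Theta\}$. In many applications one can simulate from $p_\theta$ but cannot evaluate it, so that maximum likelihood is not available. Indirect inference (Gourieroux, Monfort and Renault (1993)) then estimates $\theta_0$ by comparing the data with simulated data. The version studied here has three steps:

\begin{enumerate}
\item From one set of random inputs, generate for every $\theta$ a sample of size $k$ with density $p_\theta$.

\item Compute spline projection density estimators $\hat p$ from the data and $\hat q_\theta$ from the simulated sample.

\item Minimize $\mathcal Q(\theta)=\int(\hat p-\hat q_\theta)^2/\hat p$ over $\Theta$.
\end{enumerate}

Theorem 1 of Nickl and P\"{o}tscher (2010) states that the minimizer is asymptotically efficient if $k/n^2\to\infty$, the densities have Besov regularity $\tau>1/2$, and the simulation mechanism is H\"{o}lder continuous in $\theta$. If $\tau>3/2$ and further smoothness conditions hold, then $k/n\to\infty$ is enough, and for $k/n\to\kappa\in(0,\infty)$ the asymptotic variance is $1+1/\kappa$ times the Cram\'{e}r-Rao bound.

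Their proof first analyzes the estimator that uses $p_\theta$ in place of $\hat q_\theta$, and then splits in two. For $k/n^2\to\infty$ the two objective functions are compared uniformly in $\theta$, by means of empirical processes indexed by $\Theta$ and a Besov ball. For smaller $k$ the function $\mathcal Q$ is differentiated twice, which calls for uniform convergence rates for the first and second derivatives of $\hat q_\theta$. Both branches use entropy bounds and the moment inequalities of Gin\'{e} and Koltchinskii (2006).

\textit{The purpose of this paper is to derive the whole theorem from a single quadratic expansion of $\mathcal Q$, in which uniformity in $\theta$ is obtained from a union bound over a grid.} The intermediate estimator, the derivatives of $\hat q_\theta$, the entropy of Besov balls, the moment inequalities and the uniform central limit theorems are not needed.

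The idea is as follows. With $Z=\hat p-\hat q_{\theta_0}$ and $D_\theta=\hat q_\theta-\hat q_{\theta_0}$ we have
\begin{equation}
\mathcal Q(\theta)-\mathcal Q(\theta_0)=\int\frac{D_\theta^2}{\hat p}-2\int\frac{D_\theta Z}{\hat p}. \label{identity}
\end{equation}
The function $Z$ does not involve $\theta$ and can be handled by computing means and variances. The mean of $D_\theta$ is handled by Taylor's formula. What remains is the simulation noise $W_\theta=D_\theta-ED_\theta$, about which we make two observations.

\begin{enumerate}
\item $W_\theta$ is an average of independent bounded vectors in a Hilbert space. Their size is governed by how far a simulated observation moves between $\theta_0$ and $\theta$, measured in units of the knot spacing and truncated at $1$. Bounding this quantity by $1$ covers large $k$, and bounding it by a Lipschitz condition covers small $k$. The two cases differ in nothing else.

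\item Besides the $\mathcal L^2$-norm of $W_\theta$, only one linear functional of it is needed, namely its integral against $(\hat p-p_{\theta_0})/\hat p$. This function is independent of the simulations and may be held fixed. Hence the only supremum is over the finite-dimensional set $\Theta$, and the logarithmic factor that a grid costs is harmless.
\end{enumerate}

We turn to related work and to the origin of the ingredients. Efficiency of minimum distance estimators without simulation goes back to Beran (1977), and auxiliary models of growing dimension were proposed by Gallant and Long (1997). Gach and P\"{o}tscher (2011) prove an analogue of the case $k/n^2\to\infty$ for auxiliary nonparametric maximum likelihood estimators, using a Donsker-type theorem that is uniform in $\theta$. Kaji, Manresa and Pouliot (2023) obtain efficiency for a different, adversarial, criterion. We know of no proof of the theorem considered here other than the original one. Passing from a quadratic expansion to the limit law without differentiating the criterion is a standard method, see Pollard (1985) and, for simulation estimators, Pakes and Pollard (1989). Conditioning on an independent sample is familiar from sample splitting (Bickel (1982)). In Lemma \ref{one}, the treatment of the bias by orthogonality is the one used by Nickl and P\"{o}tscher (2010, Section 7), and the passage from $\mathcal L^2$-rates to uniform rates is usual in series estimation (Newey (1997)). The Hilbert space inequality in the proof of Lemma \ref{noise} is also well known, see Boucheron, Lugosi and Massart (2013, Section 6.1). Our contribution is the reduction of the theorem to these elementary tools.

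Section 2 fixes notation and Section 3 states the theorem. Section 4 records three classical properties of splines. Section 5 proves the theorem from two lemmas, which are established in Sections 6 and 7.

\section{Preliminaries and Notation}

Functions are defined on $[0,1]$, and $\int f$ is the Lebesgue integral over this interval. We write $\|f\|_1$, $\|f\|_2$ and $\|f\|_\infty$ for the $\mathcal L^1$-, $\mathcal L^2$- and supremum norms, also for vector-valued $f$. The Euclidean norm is $\|\cdot\|$, and a prime denotes transposition. The letter $C$ stands for finite constants that may change from one occurrence to the next and do not depend on $n$, $\theta$ or the samples. The relation $a_n\sim b_n$ means that $a_n=O(b_n)$ and $b_n=O(a_n)$.

Let $\Delta_zf(x)=f(x+z)-f(x)$, and let $\Delta_z^if(x)$ be the $i$-fold iterate, set to zero unless $x$ and $x+iz$ lie in $[0,1]$. For $t>1/2$ the Besov space $\mathsf B_t$ consists of the continuous functions for which
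\[
\|f\|_{t,2}=\|f\|_2+\sup_{0<|z|<1}|z|^{-t}\|\Delta_z^{\lfloor t\rfloor+1}f\|_2
\]
is finite. These spaces decrease as $t$ increases (DeVore and Lorentz (1993), Chapter 2, Section 10).

\section{Main Results}

Let $\{p_\theta:\theta\in\Theta\}$, $\Theta\subseteq\mathbb R^b$, be a family of probability densities on $[0,1]$. The data $X_1,\ldots,X_n$ are i.i.d.\ with density $p:=p_{\theta_0}$. The simulated data are
\[
X_i(\theta)=\rho(V_i,\theta),\qquad i=1,\ldots,k,
\]
where $k=k(n)$, the $V_i$ are i.i.d.\ elements of a measurable space $\mathcal V$ and independent of the data, and $\rho(\cdot,\theta):\mathcal V\to[0,1]$ is a measurable map such that $X_i(\theta)$ has density $p_\theta$.

For integers $j\geq0$ and $r\geq2$, let $\mathcal S_j(r)$ be the space of $r-2$ times continuously differentiable functions that are polynomials of degree less than $r$ on each cell $[l2^{-j},(l+1)2^{-j}]$, $0\leq l<2^j$. Let $\pi_j^{(r)}$ be the orthogonal projection of $\mathcal L^2$ onto $\mathcal S_j(r)$. Its kernel is $K_{j,x}^{(r)}=\sum_l\phi_l(x)\phi_l$, where $(\phi_l)$ is any orthonormal basis of $\mathcal S_j(r)$, so that
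\begin{equation}
\int fK_{j,x}^{(r)}=(\pi_j^{(r)}f)(x)\qquad\text{for }f\in\mathcal L^2,\ x\in[0,1]. \label{reproduce}
\end{equation}
Given orders $r_*,r$ and resolution levels $j=j_n$, $J=J_{k(n)}$, the spline projection estimators are
\[
\hat p=\frac1n\sum_{i=1}^nK_{j,X_i}^{(r_*)},\qquad \hat q_\theta=\frac1k\sum_{i=1}^kK_{J,X_i(\theta)}^{(r)}.
\]
[These are the estimators $p_{n,j,r_*}$ and $p_{k,J,r}(\theta)$ of Nickl and P\"{o}tscher (2010), who write the same kernel in the B-spline basis.] Put
\[
\mathcal Q(\theta)=\int\frac{(\hat p-\hat q_\theta)^2}{\hat p}
\]
if $\hat p$ is positive on $[0,1]$, and $\mathcal Q(\theta)=0$ otherwise. The \textit{indirect inference estimator} $\hat\theta_{n,k}$ is any measurable minimizer of $\mathcal Q$ over $\Theta$. We use the following assumptions.

\bigskip

\textbf{Assumption P1: (i)} $\Theta$ is compact, $\theta\mapsto p_\theta(x)$ is continuous for each $x$, and $p$ is positive on $[0,1]$. No $\theta\neq\theta_0$ satisfies $p_\theta=p$ almost everywhere.

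\textbf{(ii)} For some $\tau>1/2$, all $p_\theta$ lie in $\mathsf B_\tau$ and $\sup_{\theta\in\Theta}\|p_\theta\|_{\tau,2}<\infty$.

\textbf{(iii)} $\Theta$ contains an open ball $B$ centered at $\theta_0$ on which $\theta\mapsto p_\theta(x)$ is twice continuously differentiable for each $x$, with
\[
\int\sup_{\theta\in B}\|\nabla_\theta p_\theta\|^2<\infty,\qquad\int\sup_{\theta\in B}\|\nabla_\theta^2p_\theta\|<\infty.
\]
With $\dot p$ denoting the gradient $\nabla_\theta p_\theta$ at $\theta_0$, the matrix $\Psi=\int\dot p\dot p'/p$ is positive definite.

\textbf{(iv)} The components of $\dot p$ lie in $\mathsf B_\varsigma$ for some $\varsigma>1/2$.

\bigskip

\textbf{Assumption R: (i)} There are $L<\infty$ and $0<\alpha\leq1$ with $|\rho(v,\theta)-\rho(v,\vartheta)|\leq L\|\theta-\vartheta\|^\alpha$ for all $v\in\mathcal V$ and $\theta,\vartheta\in\Theta$.

\textbf{(ii$'$)} There is $L_0<\infty$ with $|\rho(v,\theta)-\rho(v,\theta_0)|\leq L_0\|\theta-\theta_0\|$ for all $v\in\mathcal V$ and $\theta\in\Theta$.

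\bigskip

Write $I(\theta_0)=\Psi^{-1}$ for the Cram\'{e}r-Rao bound, $s=\dot p/p$ for the score, and
\[
S_n=\frac1n\sum_{i=1}^ns(X_i)-\frac1k\sum_{i=1}^ks(X_i(\theta_0)).
\]

\begin{theorem}
\label{main} Let $r,r_*\geq2$, let Assumption P1 hold with $1/2<\tau<\min(r,r_*)$, and let Assumption R(i) hold. Let $2^j\sim n^{1/(2\tau+1)}$ and $2^J\sim k^{1/(2\tau+1)}$. Assume that either

\qquad 1. $n^2=O(k)$, or

\qquad 2. $n=O(k)$, $\tau>3/2$, and Assumption R(ii$\,'$) holds.

\noindent Then, as $n\to\infty$,
\begin{equation}
\hat\theta_{n,k}-\theta_0=I(\theta_0)S_n+o_p(n^{-1/2}). \label{linear}
\end{equation}
In particular:

a. If $k/n\to\infty$, then $\sqrt n(\hat\theta_{n,k}-\theta_0)\to^dN(0,I(\theta_0))$.

b. If $k/n\to\kappa\in(0,\infty)$, then $\sqrt n(\hat\theta_{n,k}-\theta_0)\to^dN(0,(1+1/\kappa)I(\theta_0))$.
\end{theorem}

\begin{remark}
This contains Theorem 1 of Nickl and P\"{o}tscher (2010). Assumptions P1 and R(i) are theirs. Their Part a1 assumes $k/n^2\to\infty$ and so falls under Condition 1. Their Parts a2 and b assume $\tau>3/2$, $k/n\to\kappa\in(0,\infty]$, and their Assumption R(ii), which includes a uniform bound on $\nabla_\theta\rho$ over $\mathcal V$ and a ball around $\theta_0$. This gives R(ii$\,'$): inside the ball by the mean value theorem, and outside it because $\rho$ takes values in $[0,1]$. Hence these parts fall under Condition 2. Their remaining hypotheses, namely $r\geq4$, their Assumption P2, and the conditions on second derivatives of $\rho$, are not needed.
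\end{remark}

\section{Dyadic Splines}

In this section $r\geq2$ is fixed and dropped from the notation, and constants depend only on $r$ and $t$. Put
\[
\omega_j(x,y)=\min(1,2^j|x-y|).
\]

\begin{proposition}
\label{spline} a. Every $f\in\mathcal S_j$ satisfies $\|f\|_\infty\leq C2^{j/2}\|f\|_2$ and $|f(x)-f(y)|\leq C\|f\|_\infty\,\omega_j(x,y)$.

b. Every bounded measurable $f$ satisfies $\|\pi_jf\|_\infty\leq C\|f\|_\infty$.

c. If $f\in\mathsf B_t$ with $1/2<t<r$, then
\[
\|f-\pi_jf\|_2\leq C2^{-jt}\|f\|_{t,2},\qquad\|f-\pi_jf\|_\infty\leq C2^{j/2}2^{-jt}\|f\|_{t,2}.
\]
\end{proposition}

\begin{proof}
a. On the finite-dimensional space of polynomials of degree less than $r$ we have $\|f\|_\infty\leq C\|f\|_2$ and $\|df/dx\|_\infty\leq C\|f\|_\infty$. Rescaling to a cell gives the first bound, and shows that the continuous function $f\in\mathcal S_j$ has Lipschitz constant at most $C2^j\|f\|_\infty$. Also $|f(x)-f(y)|\leq2\|f\|_\infty$.

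b. This is the equally spaced case of the theorem of Douglas, Dupont and Wahlbin (1975), see also de Boor (1976). That theorem bounds the sup-norm operator norm of the orthogonal spline projection by a constant depending on $r$ times the ratio of the longest to the shortest cell.

c. The first bound follows from Jackson's inequality for splines,
\[
\|f-\pi_jf\|_2\leq C\sup_{0<z\leq2^{-j}}\|\Delta_z^rf\|_2
\]
(DeVore and Lorentz (1993), Chapter 12, (3.2)), since $\|\Delta_z^rf\|_2\leq2^r\|\Delta_z^{\lfloor t\rfloor+1}f\|_2$. As the spaces $\mathcal S_i$ are nested, Part a now gives $\|\pi_{i+1}f-\pi_if\|_\infty\leq C2^{i/2}2^{-it}\|f\|_{t,2}$. Hence $\pi_if$ converges uniformly, necessarily to the continuous function $f$, and summing over $i\geq j$ gives the second bound.
\end{proof}

By (\ref{reproduce}), $\|K_{j,x}\|_2$ and $\|K_{j,x}-K_{j,y}\|_2$ are the suprema of $|f(x)|$ and $|f(x)-f(y)|$ over all $f\in\mathcal S_j$ with $\|f\|_2\leq1$. Part a therefore yields
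\begin{equation}
\|K_{j,x}\|_2\leq C2^{j/2},\qquad\|K_{j,x}-K_{j,y}\|_2\leq C2^{j/2}\omega_j(x,y). \label{kernel}
\end{equation}

\section{Proofs}

The assumptions of Theorem \ref{main} are in force for the rest of the paper; in particular $n=O(k)$. Put $a=1/(2\tau+1)$ and fix $\sigma$ with $1/2<\sigma<\min(1,\tau,\varsigma)$. Then
\begin{equation}
a<1/2,\qquad a/2-a\tau=a-1/2,\qquad a(\sigma+\tau)>1/2. \label{exponents}
\end{equation}
Define
\[
d_n(\theta)=\|\theta-\theta_0\|+n^{-1/2},\qquad\ell_n=k^{1/4},\qquad\varepsilon_n=\ell_n\sqrt{(\log k)/k}.
\]
Each of Conditions 1 and 2 implies
\begin{equation}
\omega_J(\rho(v,\theta),\rho(v,\theta_0))\leq C\ell_nd_n(\theta)\ \text{ for all }v,\theta,\qquad\text{and}\qquad(n^a+k^{a/2})\varepsilon_n\to0. \label{both}
\end{equation}
Indeed, under Condition 1 we have $\omega_J\leq1\leq\sqrt n\,d_n(\theta)\leq Ck^{1/4}d_n(\theta)$ and $n^a\leq Ck^{a/2}$, where $a/2<1/4$. Under Condition 2 we have $\omega_J\leq L_02^J\|\theta-\theta_0\|\leq Ck^ad_n(\theta)$ and $n^a\leq Ck^a$, where $a<1/4$. The two conditions will not be distinguished again.

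Write $\pi=\pi_J^{(r)}$. Since $E\hat q_\theta=\pi p_\theta$, the quantities from the introduction are
\[
Z=\hat p-\hat q_{\theta_0},\qquad D_\theta=\hat q_\theta-\hat q_{\theta_0},\qquad W_\theta=D_\theta-\pi(p_\theta-p).
\]
Lemma \ref{one} in Section \ref{rates}, applied to the samples $(X_i)$ and $(X_i(\theta_0))$, gives
\begin{gather}
\|\hat p-p\|_2=O_p(n^{-a\tau}),\qquad\|\hat q_{\theta_0}-p\|_2=O_p(k^{-a\tau}),\qquad\|Z\|_2=O_p(n^{-a\tau}), \label{L2}\\
\|\hat p-p\|_\infty=O_p(n^{a-1/2}),\qquad\|Z\|_\infty=o_p(1),\qquad\int sZ=S_n+o_p(n^{-1/2}). \label{sup}
\end{gather}
As $p$ is continuous and positive, the event $A_n=\{\min p/2\leq\hat p\leq2\max p\text{ on }[0,1]\}$ has probability tending to one, and we work on this event. Let $g=(\hat p-p)/\hat p$ on $A_n$ and $g=0$ otherwise. Then $g$ is independent of the $V_i$, and $\|g\|_\infty=O_p(n^{a-1/2})$. Lemma \ref{noise} in Section \ref{uniform}, applied conditionally on the data, and (\ref{both}) give
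\begin{equation}
\sup_{\theta\in\Theta}\frac{\|W_\theta\|_2}{d_n(\theta)}=O_p(k^{a/2}\varepsilon_n)=o_p(1),\qquad
\sup_{\theta\in\Theta}\frac{|\int gW_\theta|}{d_n(\theta)}=O_p(n^{a-1/2}\varepsilon_n)=o_p(n^{-1/2}). \label{W}
\end{equation}

\subsection{Consistency\label{cons}}

Abbreviate $\hat\theta=\hat\theta_{n,k}$. On $A_n$ the inequality $\mathcal Q(\hat\theta)\leq\mathcal Q(\theta_0)$ implies $\|Z-D_{\hat\theta}\|_2\leq C\|Z\|_2$, so $\|D_{\hat\theta}\|_2=o_p(1)$. By (\ref{W}), boundedness of $\Theta$, Assumption P1(ii) and Proposition \ref{spline}c,
\[
\|p_{\hat\theta}-p\|_2\leq\|D_{\hat\theta}\|_2+\sup_{\theta\in\Theta}\|W_\theta\|_2+2\sup_{\theta\in\Theta}\|p_\theta-\pi p_\theta\|_2=o_p(1).
\]
The map $\theta\mapsto\|p_\theta-p\|_2$ is lower semicontinuous by Fatou's lemma and vanishes only at $\theta_0$. It is therefore bounded away from zero on the compact set $\{\theta\in\Theta:\|\theta-\theta_0\|\geq\delta\}$ for every $\delta>0$. Hence $\hat\theta\to\theta_0$ in probability.

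\subsection{A Quadratic Expansion}

For $\theta\in B$ put $h=\theta-\theta_0$ and $e_\theta=p_\theta-p-h'\dot p$. Assumption P1(iii) gives
\begin{equation}
\|e_\theta\|_1\leq C\|h\|^2,\qquad\|e_\theta\|_2=o(\|h\|)\quad\text{as }h\to0. \label{taylor}
\end{equation}
The first bound is Taylor's formula. The second follows by dominated convergence, because $|e_\theta|/\|h\|$ tends to zero pointwise and is at most $2\sup_{\vartheta\in B}\|\nabla_\vartheta p_\vartheta\|\in\mathcal L^2$.

\begin{proposition}
\label{quad} Let $\theta_n$ be random elements of $\Theta$ that converge to $\theta_0$ in probability, and put $h=\theta_n-\theta_0$. Then
\[
\mathcal Q(\theta_n)-\mathcal Q(\theta_0)=h'\Psi h-2h'S_n+o_p(d_n(\theta_n)^2).
\]
\end{proposition}

\begin{proof}
We may work on the event $\theta_n\in B$. Write $d=d_n(\theta_n)$, so that $\|h\|\leq d$ and $n^{-1/2}\leq d$, and drop the index $\theta_n$ from $D$, $W$ and $e$. We insert
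\[
D=h'\pi\dot p+\pi e+W
\]
into the two integrals in (\ref{identity}). By Proposition \ref{spline}c we have $\|\pi\dot p-\dot p\|_2\leq C2^{-J\sigma}\leq Cn^{-a\sigma}$. Together with $\|\pi e\|_2\leq\|e\|_2$, (\ref{taylor}) and (\ref{W}), this shows $\|D-h'\dot p\|_2=o_p(d)$. Since $\|1/\hat p-1/p\|_\infty=o_p(1)$, the first integral is
\[
\int\frac{D^2}{\hat p}=h'\Psi h+o_p(d^2).
\]
Because $\pi$ is self-adjoint and $Z/\hat p=g+(p-\hat q_{\theta_0})/\hat p$, the second integral is
\begin{align*}
\int\frac{DZ}{\hat p}&=h'\int sZ+h'\int\Big(\frac{\pi\dot p}{\hat p}-s\Big)Z+\int e\,\pi\Big(\frac Z{\hat p}\Big)+\int gW+\int\frac{(p-\hat q_{\theta_0})W}{\hat p}\\
&=T_1+T_2+T_3+T_4+T_5.
\end{align*}

\textit{Term $T_1$} equals $h'S_n+o_p(d^2)$ by (\ref{sup}).

\textit{Term $T_2$.} The function $\pi\dot p/\hat p-s=(\pi\dot p-\dot p+s(p-\hat p))/\hat p$ has $\mathcal L^2$-norm $O_p(n^{-a\sigma})$, as $s$ is bounded and $\sigma<\tau$. By the Cauchy-Schwarz inequality, (\ref{L2}) and (\ref{exponents}), $T_2=O_p(d\,n^{-a(\sigma+\tau)})=o_p(d^2)$.

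\textit{Term $T_3$.} By Proposition \ref{spline}b, (\ref{taylor}) and (\ref{sup}), $|T_3|\leq C\|e\|_1\|Z\|_\infty=o_p(d^2)$.

\textit{Term $T_4$} is $o_p(d\,n^{-1/2})=o_p(d^2)$ by (\ref{W}).

\textit{Term $T_5$.} By the Cauchy-Schwarz inequality, (\ref{L2}) and (\ref{W}), $T_5=O_p(d\,k^{a/2-a\tau}\varepsilon_n)$. Here $k^{a/2-a\tau}=k^{a-1/2}\leq Cn^{a-1/2}$, so $T_5=o_p(d^2)$ by (\ref{both}).
\end{proof}

\subsection{Proof of Theorem \protect\ref{main}}

Since $h'\int\dot p=-\int e_\theta=O(\|h\|^2)$ for all small $h$, we have $\int\dot p=0$. Thus $s(X_i)$ and $s(X_i(\theta_0))$ have mean zero and covariance matrix $\Psi$, and $S_n=O_p(n^{-1/2})$.

Let $\theta^*=\theta_0+\Psi^{-1}S_n$ if this point lies in $\Theta$, which happens with probability tending to one, and let $\theta^*=\theta_0$ otherwise. Proposition \ref{quad} applies to $\theta^*$ and, by Section \ref{cons}, to $\hat\theta$. Subtracting the two expansions and completing the square gives
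\[
0\geq\mathcal Q(\hat\theta)-\mathcal Q(\theta^*)=(\hat\theta-\theta^*)'\Psi(\hat\theta-\theta^*)+o_p\big(d_n(\hat\theta)^2+d_n(\theta^*)^2\big).
\]
Now $d_n(\theta^*)=O_p(n^{-1/2})$ and $d_n(\hat\theta)\leq\|\hat\theta-\theta^*\|+d_n(\theta^*)$. With $\lambda>0$ the smallest eigenvalue of $\Psi$, it follows that
\[
(\lambda-o_p(1))\|\hat\theta-\theta^*\|^2\leq o_p(n^{-1}),
\]
which proves (\ref{linear}). If $k/n\to\kappa\in(0,\infty]$, the central limit theorem and independence of the two samples give $\sqrt nS_n\to^dN(0,(1+1/\kappa)\Psi)$. Parts a and b follow.\ \rule{0.5em}{0.5em}

\begin{remark}
Conditions 1 and 2 enter only through $n=O(k)$ and (\ref{both}), and any sequence $\ell_n\geq1$ satisfying (\ref{both}) may replace $k^{1/4}$. Theorem \ref{main} therefore also holds under either of the following conditions, neither of which involves R(ii$\,'$).

(i) $n^\delta=O(k)$ for some $\delta>1+2a$. Take $\ell_n=\sqrt n$. Up to a factor $C\sqrt{\log k}$, the terms $n^a\varepsilon_n$ and $k^{a/2}\varepsilon_n$ are at most $k^{(a+1/2)/\delta-1/2}$ and $k^{(a-1+1/\delta)/2}$. Both exponents are negative, because $\delta>1+2a>1/(1-a)$. [For smooth $\rho$, a trade-off between $\delta$ and $\tau$ is mentioned in Remark 4(iii) of Nickl and P\"{o}tscher (2010).]

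(ii) $n=O(k)$ and $\tau>2/\alpha-1/2$. Take $\ell_n=k^an^{(1-\alpha)/2}$. The first part of (\ref{both}) follows from R(i) and $\|\theta-\theta_0\|^\alpha\leq n^{(1-\alpha)/2}d_n(\theta)$. The second follows from $(n^a+k^{a/2})\varepsilon_n\leq Ck^{2a-\alpha/2}\sqrt{\log k}$ and $a<\alpha/4$.
\end{remark}

\section{Rates of Convergence at the True Parameter\label{rates}}

The following lemma concerns a single sample. It is the source of (\ref{L2}) and (\ref{sup}).

\begin{lemma}
\label{one} Let $Y_1,\ldots,Y_m$ be i.i.d.\ with density $p$, law $P$ and empirical measure $P_m$. Let $\tilde p=m^{-1}\sum_{i=1}^mK_{j,Y_i}$, where the spline order is $r$ or $r_*$ and $2^j\sim m^a$. Then, as $m\to\infty$,
\[
\|\tilde p-p\|_2=O_p(m^{-a\tau}),\qquad\|\tilde p-p\|_\infty=O_p(m^{a-1/2}),\qquad\int s(\tilde p-p)=(P_m-P)s+o_p(m^{-1/2}).
\]
\end{lemma}

\begin{proof}
We have $E\tilde p=\pi_jp$. By independence and (\ref{kernel}),
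\[
E\|\tilde p-\pi_jp\|_2^2\leq C2^j/m\leq Cm^{-2a\tau}.
\]
Proposition \ref{spline}a and (\ref{exponents}) then give $\|\tilde p-\pi_jp\|_\infty=O_p(m^{a-1/2})$. By Proposition \ref{spline}c the bias $\pi_jp-p$ is $O(m^{-a\tau})$ in $\mathcal L^2$ and $O(m^{a-1/2})$ uniformly. This proves the first two claims.

Since $\dot p$ and $1/p$ are bounded, $\|\Delta_zs\|\leq C(\|\Delta_z\dot p\|+|\Delta_zp|)$ pointwise. As $p$ and the components of $\dot p$ lie in $\mathsf B_\sigma$ and $\sigma<1$, the components of $s$ lie in $\mathsf B_\sigma$. Hence $\|\pi_js-s\|_2\leq Cm^{-a\sigma}$. By (\ref{reproduce}), and because $\pi_js-s$ is orthogonal to $\pi_jp$,
\[
\int s(\tilde p-p)=P_m(\pi_js)-Ps=(P_m-P)s+(P_m-P)(\pi_js-s)+\int(\pi_js-s)(p-\pi_jp).
\]
The second term on the right has mean square at most $\|p\|_\infty\|\pi_js-s\|_2^2/m=o(1/m)$. The third is $O(m^{-a(\sigma+\tau)})=o(m^{-1/2})$ by the Cauchy-Schwarz inequality and (\ref{exponents}).
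\end{proof}

\section{A Uniform Bound for the Simulation Noise\label{uniform}}

It remains to prove the lemma behind (\ref{W}). Of Section 5 it uses only the notation and the first part of (\ref{both}).

\begin{lemma}
\label{noise} There is a constant $C$ such that, for all large $n$ and every nonrandom bounded measurable function $f$, with probability at least $1-2/k$,
\[
\|W_\theta\|_2\leq Ck^{a/2}\varepsilon_nd_n(\theta)\quad\text{and}\quad\Big|\int fW_\theta\Big|\leq C\|f\|_\infty\varepsilon_nd_n(\theta)\qquad\text{for all }\theta\in\Theta.
\]
\end{lemma}

\begin{proof}
We use the bounded differences inequality (McDiarmid (1989)): if a function $G$ of $k$ independent variables changes by at most $c$ when one variable is altered, then $\Pr(G-EG>u)\leq\exp(-2u^2/(kc^2))$ for $u>0$. Let $\xi_1,\ldots,\xi_k$ be i.i.d.\ vectors in a Euclidean space with $\|\xi_i\|\leq M$. For $G=\|k^{-1}\sum_i(\xi_i-E\xi_i)\|$ we may take $c=2M/k$, and $EG\leq(EG^2)^{1/2}\leq M/\sqrt k$. Hence, whatever the dimension,
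\begin{equation}
\Pr\big(G>M(1+\sqrt{2z})/\sqrt k\big)\leq e^{-z}\qquad\text{for }z>0. \label{hoeffding}
\end{equation}

Let $F$ be a map from $[0,1]$ into a Euclidean space with $\|F(x)-F(y)\|\leq\Lambda\,\omega_J(x,y)$ for all $x,y$, and put
\[
\xi_i(\theta)=F(X_i(\theta))-F(X_i(\theta_0)),\qquad\nu(\theta)=\frac1k\sum_{i=1}^k\big(\xi_i(\theta)-E\xi_i(\theta)\big).
\]
We claim that, with probability at least $1-1/k$ and with $C$ not depending on $F$ or $\Lambda$,
\begin{equation}
\|\nu(\theta)\|\leq C\Lambda\varepsilon_nd_n(\theta)\qquad\text{for all }\theta\in\Theta. \label{claim}
\end{equation}
[This event is measurable because $\nu$ is continuous.] Choose a $k^{-2/\alpha}$-net $\Theta_k\subseteq\Theta$ with $|\Theta_k|\leq Ck^{2b/\alpha}$ points. By (\ref{both}), $\|\xi_i(\theta)\|\leq C\Lambda\ell_nd_n(\theta)$. Apply (\ref{hoeffding}) at each point of the net with $z=\log(k|\Theta_k|)\leq C\log k$. By the union bound, with probability at least $1-1/k$ the inequality in (\ref{claim}) holds on all of $\Theta_k$. For arbitrary $\theta\in\Theta$ and a nearest point $\vartheta\in\Theta_k$, Assumption R(i) gives
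\[
\|\nu(\theta)-\nu(\vartheta)\|\leq2\Lambda2^JLk^{-2}\leq C\Lambda/k.
\]
Since $\varepsilon_n\geq k^{-1/2}$ and $k^{-1/2}\leq Cn^{-1/2}\leq Cd_n(\theta)$, we have $1/k\leq C\varepsilon_nd_n(\theta)$ and $d_n(\vartheta)\leq d_n(\theta)+k^{-2}\leq Cd_n(\theta)$. This proves (\ref{claim}).

Now apply (\ref{claim}) twice. For $F(x)=K_{J,x}^{(r)}$, with values in $(\mathcal S_J(r),\|\cdot\|_2)$, we have $\nu(\theta)=W_\theta$, and (\ref{kernel}) allows $\Lambda=Ck^{a/2}$. For the real-valued map $F=\pi f$ we have $\nu(\theta)=\int fW_\theta$ by (\ref{reproduce}), and Parts a and b of Proposition \ref{spline} allow $\Lambda=C\|f\|_\infty$.
\end{proof}

\section*{References}

{\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beran, R. (1977): Minimum Hellinger distance estimates for parametric models. \textit{Annals of Statistics} 5, 445--463.

Bickel, P.~J. (1982): On adaptive estimation. \textit{Annals of Statistics} 10, 647--671.

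de Boor, C. (1976): A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. \textit{Mathematics of Computation} 30, 765--771.

Boucheron, S., G. Lugosi \& P. Massart (2013): \textit{Concentration Inequalities: A Nonasymptotic Theory of Independence.} Oxford University Press.

DeVore, R.~A. \& G.~G. Lorentz (1993): \textit{Constructive Approximation.} Springer-Verlag.

Douglas, J., T. Dupont \& L. Wahlbin (1975): Optimal $L_\infty$ error estimates for Galerkin approximations to solutions of two-point boundary value problems. \textit{Mathematics of Computation} 29, 475--483.

Gach, F. \& B.~M. P\"{o}tscher (2011): Nonparametric maximum likelihood density estimation and simulation-based minimum distance estimators. \textit{Mathematical Methods of Statistics} 20, 288--326. arXiv:1012.3851.

Gallant, A.~R. \& J.~R. Long (1997): Estimating stochastic differential equations efficiently by minimum chi-squared. \textit{Biometrika} 84, 125--141.

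Gin\'{e}, E. \& V. Koltchinskii (2006): Concentration inequalities and asymptotic results for ratio type empirical processes. \textit{Annals of Probability} 34, 1143--1216.

Gourieroux, C., A. Monfort \& E. Renault (1993): Indirect inference. \textit{Journal of Applied Econometrics} 8, S85--S118.

Kaji, T., E. Manresa \& G. Pouliot (2023): An adversarial approach to structural estimation. \textit{Econometrica} 91, 2041--2063. arXiv:2007.06169.

McDiarmid, C. (1989): On the method of bounded differences. In: \textit{Surveys in Combinatorics}, London Mathematical Society Lecture Note Series 141, 148--188.

Newey, W.~K. (1997): Convergence rates and asymptotic normality for series estimators. \textit{Journal of Econometrics} 79, 147--168.

Nickl, R. \& B.~M. P\"{o}tscher (2010): Efficient simulation-based minimum distance estimation and indirect inference. \textit{Mathematical Methods of Statistics} 19, 327--364. arXiv:0908.0433. [Numbering refers to the arXiv version of June 2010.]

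Pakes, A. \& D. Pollard (1989): Simulation and the asymptotics of optimization estimators. \textit{Econometrica} 57, 1027--1057.

Pollard, D. (1985): New ways to prove central limit theorems. \textit{Econometric Theory} 1, 295--313.

}

\end{document}
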